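# A short proof of the error estimate for frozen regularized Gauss–Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin (Math. Comp. 79, 2010) proved an oracle inequality for frozen regularized Gauss–Newton methods terminated by a weighted discrepancy principle. It assumes a range condition on the derivative, a sufficiently close initial guess, and monotone residual functions that decrease by at most a fixed factor in each step. We prove the inequality under these assumptions by one induction on the computed iterates followed by one identity. No noise-free iterates or stability estimates are needed, the constants are explicit, and the quotients of successive regularization parameters need not be bounded. A scalar example shows that the condition on the decrease of the residual functions cannot be omitted.

## 1. Introduction

Let $X$ and $Y$ be Hilbert spaces and let $F:D(F)\subset X\to Y$ be Fréchet differentiable. We wish to approximate a solution $x^\dagger$ of the possibly ill-posed equation
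$$F(x)=y \tag{1.1}$$
from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $\delta>0$ is known.

Regularized Gauss–Newton methods, which go back to Bakushinskii [1], linearize (1.1) at each iterate and apply a linear regularization method. Their frozen versions keep the derivative $A:=F'(x_0)$ at the initial guess $x_0$ for all steps. Starting from $x_0^\delta:=x_0$, they compute
$$x_{k+1}^\delta=x_0-g_{\alpha_k}(A^*A)A^*\big(F(x_k^\delta)-y^\delta-A(x_k^\delta-x_0)\big). \tag{1.2}$$
Here the $g_\alpha$, $\alpha>0$, are piecewise continuous functions on $[0,1/2]$, and
$$0<\alpha_{k+1}\le\alpha_k,\qquad \lim_{k\to\infty}\alpha_k=0. \tag{1.3}$$
Jin [4] proposed to fix $\tau>1$ and stop at the first index $k=k_\delta$ for which
$$\alpha_k^{1/2}\big\|(\alpha_kI+AA^*)^{-1/2}\big(F(x_k^\delta)-y^\delta\big)\big\|\le\tau\delta. \tag{1.4}$$

We work under the three assumptions of [4]. The first two concern $g_\alpha$ and the residual function $r_\alpha(\lambda):=1-\lambda g_\alpha(\lambda)$.

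**Assumption 1.1.** For some $c_1>0$, all $\lambda\in[0,1/2]$ and all $0<\alpha\le\beta$,
$$0\le g_\alpha(\lambda)\le c_1/\alpha,\qquad 0\le r_\alpha(\lambda)\le r_\beta(\lambda)\le1.$$

Since $\lambda g_\alpha(\lambda)^2\le g_\alpha(\lambda)$, we can fix $c_0\le\sqrt{c_1}$ such that $\lambda^{1/2}g_\alpha(\lambda)\le c_0\alpha^{-1/2}$ for all these $\lambda$ and $\alpha$.

**Assumption 1.2.** For some $c_2>1$, all $\lambda\in[0,1/2]$ and all $k\ge0$,
$$r_{\alpha_k}(\lambda)\le c_2\,r_{\alpha_{k+1}}(\lambda).$$

We abbreviate
$$e_0:=x_0-x^\dagger,\qquad c:=\max\{c_2,4/3\},\qquad M:=2\Big(1+\frac{c_0}{\tau-1}\Big).$$

**Assumption 1.3.**

(a) $D(F)$ contains a ball $B_\rho(x^\dagger)$ of radius $\rho>M\|e_0\|$.

(b) $\|A\|^2\le\beta_0$ for some $\beta_0\in(0,1/2]$ such that $r_{\alpha_0}\ge3/4$ on $[0,\beta_0]$.

(c) For some $K_0>0$ and every $x\in B_\rho(x^\dagger)$ there is a bounded linear operator $R_x$ on $X$ with $F'(x)=AR_x$ and $\|I-R_x\|\le K_0\|x-x_0\|$.

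**Theorem 1.1.** *Let $\tau>1$, let (1.3) and Assumptions 1.1–1.3 hold, and set*
$$\eta_0:=\frac1{4c^2M(M+1)},\qquad C:=2cM\Big(c_0+\tau\sqrt{1+c_0^2}\Big).$$
*If $K_0\|e_0\|\le\eta_0$, then the iteration (1.2) stays in $B_\rho(x^\dagger)$ until (1.4) is met, the index $k_\delta$ is finite, and*
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{l\ge0}\Big\{\|r_{\alpha_l}(A^*A)e_0\|+\frac{\delta}{\sqrt{\alpha_l}}\Big\}. \tag{1.5}$$

Replacing $c_0$ by $\sqrt{c_1}$ can only decrease $\eta_0$ and increase $C$, so both may be taken to depend on $c_1$, $c_2$ and $\tau$ alone. Theorem 1.1 therefore contains [4, Theorem 1.1], which also assumes $\alpha_k/\alpha_{k+1}\le r$ and lets the constants depend on $r$. The convergence results in [4, Corollary 1.1] are deduced there from (1.5), under additional hypotheses, by choosing $l$. We do not repeat that deduction.

The proof in [4] takes five lemmas. It bounds $k_\delta$ by an a priori index and introduces the iterates for exact data. It then estimates their errors from above and below, compares any two of them, and transfers the results to noisy data through stability estimates for iterates and residuals.

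Our proof, given in Section 2, uses the stopping rule inside the induction. As long as (1.4) fails, the propagated noise is dominated by the bias of the linear method. The error and the nonlinear remainder are then dominated by this bias too. The same induction shows that the method is well defined, and it only remains to estimate the bias at the stopping index. In Section 3 we show that (1.5) can fail without Assumption 1.2, whose necessity was left open in [4].

Several ingredients come from earlier work. Absorbing the nonlinear remainder by Assumption 1.2 is the idea of [4, Lemma 2.2], where it is applied to the exact-data iterates. Bounding the noise by the bias before stopping is a standard linear argument; see Jin and Mathé [5, Lemma 3.1] for a related rule. Our last step is a form of the comparison of two regularization parameters in [4, Lemmas 2.3 and 2.4] and [5, Lemma 3.3]. Writing increments of $F$ as images under one fixed linear operator is the form of range invariance used by Kaltenbacher [7].

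The rule (1.4) is the frozen form of the one in [3]. The iteration (1.2) was studied with another stopping rule, under a factorization $F'(x)=R_xA$, in [6, 8]. George and Jidesh [2] revisit it under weaker assumptions and test several parameter choices; we know that work only from its abstract. No result of these papers is used below.

## 2. Proof of the main result

The hypotheses of Theorem 1.1 are in force throughout this section. Put $G_{-1}:=0$ and, for $k\ge0$,
$$G_k:=g_{\alpha_k}(A^*A)A^*,\qquad S_k:=\alpha_k^{1/2}(\alpha_kI+AA^*)^{-1/2}.$$
Thus (1.4) reads $\|S_k(F(x_k^\delta)-y^\delta)\|\le\tau\delta$.

The spectra of $A^*A$ and $AA^*$ lie in $[0,\beta_0]$. By Assumption 1.1 and the spectral theorem, the operators $G_kA$, $I-G_kA$, $I-AG_k$ and $S_k$ have norm at most $1$, and
$$\|G_k\|\le\frac{c_0}{\sqrt{\alpha_k}},\qquad \|S_kA\|\le\sqrt{\alpha_k},\qquad \|G_lS_k^{-1}\|\le\frac{\sqrt{1+c_0^2}}{\sqrt{\alpha_l}}\quad(l\ge k\ge0). \tag{2.1}$$
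The last bound holds because $\lambda g_{\alpha_l}(\lambda)^2(1+\lambda/\alpha_k)\le c_0^2/\alpha_l+1/\alpha_k$ and $\alpha_k\ge\alpha_l$.

The bias of the linear method after $k$ steps is
$$u_k:=(I-G_{k-1}A)e_0,\qquad b_k:=\|u_k\|,$$
so that $u_0=e_0$ and $u_{k+1}=r_{\alpha_k}(A^*A)e_0$. Assumptions 1.1 and 1.2, together with Assumption 1.3(b) for $k=0$, give
$$b_{k+1}\le b_k\le c\,b_{k+1}\qquad(k\ge0). \tag{2.2}$$

The nonlinearity of $F$ enters only through the following fact.

**Lemma 2.1.** *If $\|e\|\le M\|e_0\|$, there is $n\in X$ such that*
$$F(x^\dagger+e)-y=A(e+n),\qquad \|n\|\le\frac{\|e\|}{4c^2M}.$$

*Proof.* Let $B$ be the closed ball in $X$ with center $0$ and radius $\|e\|/(4c^2M)$, and let $\varphi(t):=F(x^\dagger+te)-tAe$ for $0\le t\le1$. The point $z=x^\dagger+te$ lies in $B_\rho(x^\dagger)$, and $K_0\|z-x_0\|\le(M+1)\eta_0=1/(4c^2M)$. Hence $\varphi'(t)=A(R_z-I)e\in A(B)$. The set $A(B)$ is convex and weakly compact, hence closed. By the mean value theorem, $\varphi(1)-\varphi(0)$ lies in the closed convex hull of the values of $\varphi'$, and thus in $A(B)$. ∎

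We write $e_k:=x_k^\delta-x^\dagger$ and $\xi:=y^\delta-y$.

**Lemma 2.2.** *The method is well defined and $k_\delta$ is finite. For $0\le k\le k_\delta$ we have*
$$\|e_k\|\le M\min\{b_0,\,cb_k\} \tag{2.3}$$
*and, with suitable $w_k\in X$ and $\xi_k\in Y$,*
$$F(x_k^\delta)-y^\delta=A(u_k+w_k)-\xi_k,\qquad \|w_k\|\le\tfrac12b_k,\quad\|\xi_k\|\le\delta. \tag{2.4}$$

*Proof.* Clearly (2.3) holds for $k=0$. Suppose that $x_0^\delta,\dots,x_k^\delta$ have been computed and satisfy (2.3). Then they lie in $B_\rho(x^\dagger)$, and Lemma 2.1 and (2.2) provide $n_0,\dots,n_k$ with
$$F(x_j^\delta)-y^\delta=A(e_j+n_j)-\xi,\qquad \|n_j\|\le\frac{b_j}{4c}\le\frac{b_{j+1}}4. \tag{2.5}$$
Put $n_{-1}:=0$. Inserting (2.5) into (1.2) gives
$$e_{j+1}=u_{j+1}+G_j\xi-G_jAn_j,\qquad -1\le j\le k, \tag{2.6}$$
where the case $j=-1$ just says $e_0=u_0$. Substitute the resulting expression for $e_k$ into (2.5). This gives (2.4) with
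$$w_k:=n_k-G_{k-1}An_{k-1},\qquad \xi_k:=(I-AG_{k-1})\xi,$$
since $\|w_k\|\le\frac14b_{k+1}+\frac14b_k\le\frac12b_k$.

If (1.4) holds at $k$, the iteration stops. Otherwise (2.4) and (2.1) yield
$$\tau\delta<\|S_k(F(x_k^\delta)-y^\delta)\|\le\tfrac32\sqrt{\alpha_k}\,b_k+\delta,$$
that is,
$$\frac{\delta}{\sqrt{\alpha_k}}<\frac{3b_k}{2(\tau-1)}. \tag{2.7}$$
Now (2.6) with $j=k$ shows that
$$\|e_{k+1}\|\le\frac54b_{k+1}+\frac{c_0\delta}{\sqrt{\alpha_k}}\le\Big(\frac54+\frac{3c_0}{2(\tau-1)}\Big)b_k\le Mb_k.$$
By (2.2), $b_k\le\min\{b_0,cb_{k+1}\}$. So (2.3) holds at $k+1$, which completes the induction. Finally, (2.7) cannot hold for all $k$, because $b_k\le b_0$ and $\alpha_k\to0$. Hence $k_\delta$ is finite. ∎

*Proof of Theorem 1.1.* Let $k:=k_\delta$ and $l\ge0$. By (2.3) it suffices to prove
$$b_k\le2b_{l+1}+2\Big(c_0+\tau\sqrt{1+c_0^2}\Big)\frac{\delta}{\sqrt{\alpha_l}}. \tag{2.8}$$
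For $l<k$ this follows from (2.2). For $l\ge k$, we apply $G_l$ to (2.4) and obtain
$$u_k=(I-G_lA)u_k+G_l\big(F(x_k^\delta)-y^\delta\big)+G_l\xi_k-G_lAw_k.$$
Functions of $A^*A$ commute, so the first term equals $(I-G_{k-1}A)u_{l+1}$ and has norm at most $b_{l+1}$. In the second term we write $G_l=(G_lS_k^{-1})S_k$ and use (2.1) and (1.4). The last two terms are bounded by (2.1) and (2.4). Altogether,
$$b_k\le b_{l+1}+\tau\sqrt{1+c_0^2}\,\frac{\delta}{\sqrt{\alpha_l}}+c_0\frac{\delta}{\sqrt{\alpha_l}}+\frac12b_k,$$
which is (2.8). ∎

## 3. An example

This section is independent of the proof above. It shows that Assumption 1.2 cannot be deleted from Theorem 1.1, however small $K_0\|e_0\|$ is, and even when $\alpha_k/\alpha_{k+1}$ is bounded.

**Example 3.1.** Let $X=Y=\mathbb R$, $\tau>1$ and $0<\eta\le1/2$, and take
$$F(x)=\frac x2+\frac{x^2}4,\qquad x_0=0,\qquad x^\dagger=\eta,\qquad g_\alpha(\lambda)=\frac1{\max\{\alpha,\lambda\}},\qquad\alpha_k=4^{-k}.$$
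This $g_\alpha$ is the one in [4, Example 3.1]. We have $A=1/2$ and $R_x=1+x$. Assumptions 1.1 and 1.3 hold with $c_0=c_1=K_0=1$ and $\beta_0=1/4$, and $K_0|e_0|=\eta$. Since $r_{\alpha_0}(1/4)=3/4$ and $r_{\alpha_1}(1/4)=0$, Assumption 1.2 fails. The choice $l=1$ shows that the infimum in (1.5) is at most $2\delta$.

Let $y^\delta=y$ for every $\delta>0$. The iterates then do not depend on $\delta$, and (1.2) becomes
$$x_1=\frac\eta4+\frac{\eta^2}8,\qquad x_{k+1}=\eta+\frac{\eta^2-x_k^2}2\quad(k\ge1).$$
By induction, $0\le x_k\le2\eta$. We have $|e_1|\ge\eta/2$, and $e_{k+1}=-\frac12(x_k+\eta)e_k$ for $k\ge1$. Therefore $|e_{k+1}|\ge\frac\eta2|e_k|>0$ for all $k\ge0$.

The left side of (1.4) equals
$$d_k=\Big(\frac{\alpha_k}{\alpha_k+1/4}\Big)^{1/2}\,\frac{2+x_k+\eta}4\,|e_k|,$$
so $0<d_k\le2^{1-k}|e_k|\le2^{1-k}\eta$. Hence $k_\delta$ is finite and tends to infinity as $\delta\to0$. Whenever $k_\delta\ge1$,
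$$\tau\delta<d_{k_\delta-1}\le2^{2-k_\delta}|e_{k_\delta-1}|\le2^{3-k_\delta}\eta^{-1}|e_{k_\delta}|.$$
It follows that $|e_{k_\delta}|/\delta\to\infty$ as $\delta\to0$. Thus (1.5) holds with no constant independent of $\delta$.
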